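\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Global Linear Convergence of Multi-Randomized Kaczmarz\\ for Latent Class Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-randomized Kaczmarz (MRK) method fits several regressors to unlabeled linear equations while reading one equation at a time. For problems with a unique solution it is known to converge almost surely, but a linear rate is known only near the solution and conditionally on a good event. We prove that MRK with a small positive swap probability converges linearly in expectation from every start, without conditioning and without uniqueness. With noisy data it converges to within a constant multiple of the noise. For unique solutions we give an explicit range of swap probabilities, which is sharp within a factor of two for two classes. Furthermore, for two nearly balanced classes with fresh Gaussian rows in $\R^d$, we show that swaps are unnecessary: from a random start, $O(d\log(d/\eps))$ steps give relative error $\eps$ with high probability.
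\end{abstract}

\section{Introduction}

A large data set often mixes several populations, each with its own linear trend, and does not record which population produced which observation. One would like to recover all the trends with a method as cheap as randomized Kaczmarz (RK), which touches one row per step. On a single system, RK converges linearly in expectation from any start \cite{SV}, up to an error proportional to the noise \cite{Needell}. George, Yaniv and Needell \cite{GYN} extended RK to mixtures with the multi-randomized Kaczmarz (MRK) method. Here we show that their method has a guarantee of the same form.

Formally, let $M\in\R^{m\times d}$ have rows $a_1,\dots,a_m$ and let $b\in\R^m$. Rescaling an equation does not affect a Kaczmarz step, so we take $\norm{a_\ell}=1$. We seek $n+1\ge2$ regressors, collected in a vector $X=(x^{(0)},\dots,x^{(n)})\in\R^{(n+1)d}$.

\begin{definition}[Solution set]
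The solution set $\calS$ consists of all $X$ such that every row $\ell$ has an index $i$ with $\ip{a_\ell}{x^{(i)}}=b_\ell$.
\end{definition}

This allows rank-deficient classes, and $n+1$ may be any upper bound on the number of classes. Spare regressors do not prevent recovery. If a vector satisfies more than $(n+1)(d-1)$ rows, any $d$ of which are independent, then by the pigeonhole principle it appears in every point of $\calS$.

The closest earlier work is \cite{GYN}, which assumes exact data and a solution that is unique up to relabeling. Its Theorem~1 gives a linear rate from a small initial error, conditionally on an event of high probability. Its Theorem~2 gives almost sure convergence and states no rate. Local results are also known for a related Kaczmarz method for switched systems \cite{DOB} and for projection methods on unions of convex sets \cite{BN,DT}. In statistics the problem is called mixed linear regression, and it is NP-hard in general \cite{YCS}. With Gaussian rows it can be solved by other algorithms, such as spectrally initialized alternating minimization for two classes \cite{YCS} and a polynomial-time moment method for any number of classes \cite{CQW}. For two-class models, global convergence results exist for expectation-maximization and online variants \cite{KQCCD,LLG}, and stochastic gradient descent on the smaller squared residual has been used to detect mixtures \cite{SJT}. Closest to our Gaussian result, Tan and Vershynin \cite{TV} proved that Kaczmarz steps with fresh rows solve real phase retrieval from any start in $O(d\log(d/\eps))$ steps, with constant probability. There the two regressors are $\pm x_*$ and only one iterate is kept. MRK has two unrelated regressors and two iterates that compete for each row.

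We leave the algorithm of \cite{GYN} unchanged. For general systems, our approach is to truncate the squared error, which turns a local contraction into a global one. For Gaussian rows, we follow five inner products of the iterates past a saddle point.

\section{Multi-Randomized Kaczmarz Method}

Algorithm~\ref{alg} recalls the method. At each step the iterate closest to the sampled hyperplane, which we call the \emph{winner}, determines the step length. The winner takes the step unless a \emph{swap} hands it to a random iterate. We allow the algorithm to see a perturbed right hand side $b+\eta$, while $\calS$ always refers to $b$.

\begin{algorithm}
\caption{Multi-Randomized Kaczmarz (MRK) \cite{GYN}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $M$, $b+\eta$, start $X_0$, swap probability $r$, row probabilities $\pi_1,\dots,\pi_m>0$.
\For{$k=0,1,2,\dots$}
\State Draw a row $\ell$ with probability $\pi_\ell$, and set $c_i=\ip{a_\ell}{x_k^{(i)}}-b_\ell-\eta_\ell$ for each $i$.
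\State Let $i_k$ minimize $|c_i|$, with ties broken by a fixed rule.
\State With probability $r$ draw $j_k$ uniformly from $\{0,\dots,n\}$; otherwise set $j_k=i_k$.
\State Set $x_{k+1}^{(j_k)}=x_k^{(j_k)}-|c_{i_k}|\sgn(c_{j_k})\,a_\ell$ and keep the other iterates.
\EndFor
\end{algorithmic}
\end{algorithm}

We state three results, which are proved in the next two sections. Throughout,
\[
e_k=\dist(X_k,\calS)^2,\qquad \sigma=\norm{\eta}_\infty .
\]

\begin{theorem}[Global expected MRK convergence]\label{thm:global}
Suppose $\calS\ne\emptyset$. There is $r_0>0$ such that for every $r\in(0,r_0)$ and $R>0$ there are $C<\infty$ and $\rho<1$ with
\begin{equation}\label{eq:main}
\E e_k\le C\rho^k e_0+C\sigma^2
\end{equation}
for all $k\ge0$, all $\norm{X_0}\le R$ and all $\eta\in\R^m$. If $\eta=0$, then $X_k$ converges almost surely to a random $X_\infty\in\calS$, and $\E\norm{X_k-X_\infty}^2\le C\rho^ke_0$.
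\end{theorem}

This removes four restrictions from \cite[Theorem~1]{GYN}: the warm start, the conditioning, the uniqueness of the solution and the exactness of the data. It also implies \cite[Theorem~2]{GYN}. The constants depend on $M$, $b$, $n$ and the row probabilities, and we do not claim polynomial bounds for them. The range of $r$ and the eventual rate become explicit under the assumption used in \cite{GYN}.

\begin{assumption}\label{asm}
The set $\calS$ consists of the relabelings of one point $(x_*^{(0)},\dots,x_*^{(n)})$.
\end{assumption}

Let $G=\sum_\ell\pi_\ell a_\ell a_\ell^T$, and let $G_i$ be the same sum over the rows satisfied by $x_*^{(i)}$ and by no other regressor. Each $G_i$ is positive definite, since otherwise we could move $x_*^{(i)}$ along a null vector and remain in $\calS$. Let $\lambda=\min_i\lambda_{\min}(G_i)$, and let $\Lambda$ be the least number with $G-G_i\preceq\Lambda G_i$ for all $i$. Define
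\[
r_*=\frac{n+1}{2\,(n+\sqrt{n\Lambda})}.
\]

\begin{theorem}[Admissible swap probabilities]\label{thm:range}
\textup{(a)} Under Assumption~\ref{asm}, Theorem~\ref{thm:global} holds with $r_0=r_*$. Moreover, if $0<r<r_*$ and $\eta=0$, then from every start
\[
\sup_k\ \bigl(1-(1-r/r_*)\lambda\bigr)^{-k}e_k<\infty\qquad\text{almost surely.}
\]
\textup{(b)} Let $n=1$. For every $\Lambda>1$ and $r\in(2r_*,1]$, there is a system with this value of $\Lambda$ that satisfies Assumption~\ref{asm} and for which the conclusion of Theorem~\ref{thm:global} fails.
\end{theorem}

If the $G_i$ are equal and no row is shared, then $\Lambda=n$ and $r_*>1/4$, whatever the dimension, conditioning and number of classes. By comparison, the sufficient condition in the proof of \cite[Theorem~1]{GYN} forces $r<1/d$. When no row is shared, the limit $1-\lambda$ of our rate as $r\to0$ is the RK bound for the slowest class with the labels known.

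The experiments in \cite{GYN} use $r=0$ and converge quickly from a random start, for example on two Gaussian classes of equal size. We prove this behavior in the \emph{Gaussian model}. Here $n=1$, and every step uses a fresh standard Gaussian row $a$, normalized to unit length. Independently, its right hand side is $\ip{a}{x_*^{(0)}}$ with probability $p$ and $\ip{a}{x_*^{(1)}}$ otherwise. The set $\calS$ consists of the two labelings.

\begin{theorem}[Fast MRK convergence from a random start]\label{thm:gauss}
For every $R\ge1$ there are $\gamma>0$ and $C<\infty$ such that the following holds in the Gaussian model for all $d\ge2$. Let $|p-\frac12|\le\gamma$ and $0\le r\le\gamma$. Suppose $d_*=\norm{x_*^{(0)}-x_*^{(1)}}>0$ and $\norm{x_*^{(i)}}\le Rd_*$ for both $i$. Draw the initial iterates independently from $\mathcal N(0,\vartheta^2I)$, where $d_*/R\le\vartheta\sqrt d\le Rd_*$. Then with probability at least $1-C(\log d)/d$,
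\[
e_k\le d_*^2\exp\Bigl(-\frac{k-Cd\log d}{3d}\Bigr)\qquad\text{for all }k\ge Cd\log d .
\]
\end{theorem}

For a stored system of $m$ independent equations from this model, uniform sampling repeats a row within $N$ steps with probability at most $N^2/m$. The bound therefore holds for such a system up to step $N$, with this additional failure probability.

\section{Proofs}

\subsection{Global Convergence in Expectation}

Write $D(X)=\dist(X,\calS)$ and $H_{\ell,i}=\{X:\ip{a_\ell}{x^{(i)}}=b_\ell\}$, and define
\[
g(X)=\max_\ell\min_i\dist(X,H_{\ell,i})\le D(X).
\]
We use three basic facts. First, a step has length at most $g(X_k)+\sigma$, so
\begin{equation}\label{eq:double}
D(X_{k+1})+\sigma\le2\,(D(X_k)+\sigma).
\end{equation}

Second, there are $\kappa\ge1$ and $\eps_0>0$ with the following property.
\begin{itemize}
\item[(H)] If $X$ is within $\delta\le\eps_0$ of each member of a subfamily of the $H_{\ell,i}$, then that subfamily has a common point within $\kappa\delta$ of $X$.
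\end{itemize}
Indeed, each of the finitely many subfamilies is a linear system. An inconsistent one has a positive least residual, and a consistent one obeys the bound by the pseudoinverse formula. In particular, $D\le\kappa g$ whenever $g\le\eps_0$.

Third, for finitely many hyperplanes in $\R^d$, the images of the origin under all finite products of their orthogonal projections form a bounded set. This is contained in \cite[Lemma~1]{GYN} and goes back to \cite{ADW,Meshulam}. Each image is linear in the right hand side, so its norm is at most $B\norm{b+\eta}_\infty$, where $B$ depends only on $M$. An MRK step applies a convex combination of a projection and the identity. Hence $x_k^{(i)}$ is a convex combination of images of $x_0^{(i)}$ under products of projections, and
\begin{equation}\label{eq:bounded}
\norm{x_k^{(i)}}\le\norm{x_0^{(i)}}+B(\norm b_\infty+\sigma).
\end{equation}

Our first lemma reduces Theorem~\ref{thm:global} to a local estimate. Its use of swaps to steer toward a solution is adapted from the proof of \cite[Theorem~2]{GYN}.

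\begin{lemma}\label{lem:global}
Let $r>0$. Suppose there are $N\ge1$, $\eps\in(0,1]$, $\theta\in(0,1)$ and $C_0$ such that $\E e_N\le\theta e_0+C_0\sigma^2$ whenever $D(X_0)\le\eps$ and $\sigma\le\eps$. Then the conclusions of Theorem~\ref{thm:global} hold for this $r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Fix $X_*\in\calS$ and put $\delta=\min\{\eps_0,\eps/(2^{N+2}\kappa)\}$. By \eqref{eq:bounded}, there is $R_1\ge1$ such that every state reachable from $\norm{X_0}\le R$ satisfies $\norm{X-X_*}\le R_1(1+\sigma)$. This proves \eqref{eq:main} for $\sigma>\delta/4$, so assume $\sigma\le\delta/4$.

Let $U=\min\{D^2,\eps^2\}$, and write $\E_X$ for expectation when the algorithm starts from a reachable state $X$. Then
\begin{equation}\label{eq:super}
\E_XU(X_N)\le U(X)+C_0\sigma^2 .
\end{equation}
If $D(X)>\eps$, this holds because $U(X)$ is the maximum of $U$. If $D(X)\le\eps$, it holds by hypothesis, even with $\theta U(X)$ in place of $U(X)$.

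Suppose $g(X)>\delta$. Choose a row $\ell$ attaining $g(X)$ and an index $j$ such that $x_*^{(j)}$ satisfies that row. The algorithm draws row $\ell$ and moves iterate $j$ with probability at least $q=r\pi_{\min}/(n+1)$. The number $h=\ip{a_\ell}{x^{(j)}-x_*^{(j)}}$ has $|h|>\delta$. So the step has direction $-\sgn(h)a_\ell$ and length $z\in[3\delta/4,\,5|h|/4]$. It lowers $\norm{X-X_*}^2$ by $z(2|h|-z)\ge\delta^2/2$.

The pair $(\ell,j)$ determines the next state. Thus from each reachable $X$, some fixed sequence of at most $L=\lceil8R_1^2/\delta^2\rceil$ pairs leads to $g\le\delta$, and hence to $D\le\kappa\delta$. Round its length up to a multiple $iN$ of $N$, with $i\le L$. If the sequence occurs, then \eqref{eq:double} gives $D(X_{iN})\le2^N(\kappa\delta+\sigma)\le\eps/2$. Therefore
\[
\E_XU(X_{iN})\le(1-\tfrac34q^L)\,U(X)\qquad\text{if }D(X)>\eps .
\]
In both cases we apply \eqref{eq:super} to the remaining blocks of $N$ steps. For every reachable $X$ we obtain
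\[
\E_XU(X_{LN})\le\max\{\theta,\,1-\tfrac34q^L\}\,U(X)+LC_0\sigma^2 .
\]
Now iterate, and use $U\le D^2\le4R_1^2\eps^{-2}U$. This gives \eqref{eq:main} at multiples of $LN$, and \eqref{eq:double} covers the steps in between.

If $\eta=0$, then $\norm{X_{k+1}-X_k}^2\le e_k$. The steps thus decay geometrically in $L^2$, and summing them proves the claims about $X_\infty$.
\end{proof}

Without uniqueness, $\calS$ is a union of affine subspaces that may cross, and the winner need not point to the nearest one. We handle this by finding a gap among the distances to the hyperplanes. Put $K=\kappa(4\kappa)^{m(n+1)}$, and let $h_k=\dist(X_k,H_{\ell,i_k})$, where $\ell$ is the row drawn at step $k$.

\begin{lemma}\label{lem:gap}
Let $N\ge1$ and $\delta=g(X_0)+10\sqrt N\sigma$, and suppose $K\delta\le\eps_0$. Every run of $N$ steps without a swap satisfies
\[
\max_{k\le N}D(X_k)\le2K\delta,\qquad\sum_{k<N}h_k^2\le2K^2\delta^2 .
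\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If $\delta=0$, nothing moves. Otherwise let $\mathcal F_j$ be the family of the $H_{\ell,i}$ within $(4\kappa)^j\delta$ of $X_0$. These families are nonempty, nested and have at most $m(n+1)$ members. So $\mathcal F_j=\mathcal F_{j+1}$ for some $j\le m(n+1)$.

Put $\varrho=\kappa(4\kappa)^j\delta\in[\delta,K\delta]$. By (H), the family $\mathcal F_j$ has a common point $\bar X$ within $\varrho$ of $X_0$. It contains a hyperplane from each row, so $\bar X\in\calS$. Every other hyperplane is farther than $4\varrho$ from $X_0$, and hence farther than $3\varrho$ from $\bar X$.

Suppose $\norm{X_k-\bar X}\le1.1\varrho$. Since $\sigma\le\varrho/10$, the observed residual is at most $1.2\varrho$ in size for members of $\mathcal F_j$, and exceeds $1.8\varrho$ for the others. So the winner's hyperplane contains $\bar X$, which gives
\[
\norm{X_{k+1}-\bar X}^2=\norm{X_k-\bar X}^2-h_k^2+\eta_\ell^2 .
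\]
By induction, $\norm{X_k-\bar X}^2+\sum_{i<k}h_i^2\le\varrho^2+k\sigma^2\le1.01\varrho^2$ for all $k\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Fix an integer $N\ge128K^4/\pi_{\min}$, put $\sigma'=10\sqrt N\sigma$, and first let $r=0$. Take $\eps$ so small that, whenever $D(X_0)\le\eps$ and $\sigma\le\eps$, Lemma~\ref{lem:gap} applies at $X_0$ and, by its first conclusion, at each $X_k$ with $k<N$. Applying it at $X_k$ gives
\[
e_N\le8K^2\bigl(g(X_k)^2+\sigma'^2\bigr).
\]
Also $\E(h_k^2\mid X_k)\ge\pi_{\min}g(X_k)^2$. We average over $k<N$ and use the second conclusion at $X_0$:
\[
\E e_N\le\frac{32K^4}{N\pi_{\min}}(e_0+\sigma'^2)+8K^2\sigma'^2\le\tfrac14e_0+C\sigma^2 .
\]

Now let $0<r<r_0=1/(8N4^N)$. Conditionally on no swap in the first $N$ steps, the last bound still holds. A swap occurs with probability at most $Nr$, and \eqref{eq:double} always gives $e_N\le2\cdot4^N(e_0+\sigma^2)$. Hence $\E e_N\le\frac12e_0+C_0\sigma^2$, and Lemma~\ref{lem:global} applies.
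\end{proof}

\subsection{Explicit Swap Probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
Choose $\eps\le1$ with $4\eps$ below every nonzero value of $|\ip{a_\ell}{x_*^{(i)}}-b_\ell|$, and let $D(X_0)\le\eps$ and $\sigma\le\eps$. Label the solution so that the errors $f_j=x_0^{(j)}-x_*^{(j)}$ satisfy $\sum_j\norm{f_j}^2=e_0$. By the choice of $\eps$, if $i$ wins row $\ell$, then $x_*^{(i)}$ satisfies that row. In particular, $j$ wins every row counted in $G_j$. Let $\ell$ be the random row, $i$ its winner and $h=\ip{a_\ell}{f_i}$. Then
\[
\E h^2\ge\sum_jf_j^TG_jf_j\ge\lambda e_0,\qquad
\E\sum_{j\ne i}\ip{a_\ell}{f_j}^2\le\sum_jf_j^T(G-G_j)f_j\le\Lambda\,\E h^2 .
\]
By Cauchy--Schwarz, $\E\bigl[|h|\sum_{j\ne i}|\ip{a_\ell}{f_j}|\bigr]\le\sqrt{n\Lambda}\,\E h^2$.

Put $q=r/(n+1)$. With probability $1-nq$ the winner moves, and $\sum_j\norm{f_j}^2$ changes by $-h^2+\eta_\ell^2$. Each $j\ne i$ moves with probability $q$, and the change is then at most $(|h|+\sigma)^2+2(|h|+\sigma)|\ip{a_\ell}{f_j}|$. With $\lambda'=(1-r/r_*)\lambda$, we conclude that
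\begin{align*}
\E e_1&\le e_0-\bigl(1-2nq-2q\sqrt{n\Lambda}\bigr)\E h^2+C(\sigma\sqrt{e_0}+\sigma^2)\\
&\le(1-\lambda')e_0+C(\sigma\sqrt{e_0}+\sigma^2).
\end{align*}
Young's inequality gives the hypothesis of Lemma~\ref{lem:global} with $N=1$.

Now let $\eta=0$. For each $j$, the process $(1-\lambda')^{-k}e_k\mathbf 1\{e_i\le\eps^2\text{ for }j\le i<k\}$, $k\ge j$, is a nonnegative supermartingale, so it is almost surely bounded. Since $e_k\to0$ almost surely, there is almost surely a $j$ for which the indicator is always one.
\end{proof}

\subsection{Convergence from a Random Start}

The proof of Theorem~\ref{thm:gauss} has four parts.
\begin{enumerate}
\item Five inner products of the iterates follow an ordinary differential equation to a saddle point.
\item The randomness of the rows drives them off the saddle in $O(d\log d)$ steps.
\item A monotone quantity carries them to a neighborhood of the solution.
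\item In that neighborhood the error contracts.
\end{enumerate}
Tracking such summary statistics is the approach of \cite{TV,BGJ}, and the last part uses a stopping argument as in \cite{TV0}. The main work is the global analysis of the equation and the escape estimate. We may assume $d$ is large, since otherwise the theorem is vacuous for large $C$. Below, $c$ and $C$ are positive constants independent of $d$, and $\Delta$ denotes the change in one step. Expectations of such changes are conditional on the current state.

Translate and scale so that $x_*^{(0)}=u$ and $x_*^{(1)}=-u$ with $\norm u=1$. Write $x^{(0)}=y+w$ and $x^{(1)}=y-w$, and define
\[
Y=(\omega^2,\mu^2,h,s,t)=\bigl(\norm w^2,\norm y^2,\ip yu,\ip wu,\ip wy\bigr).
\]
The error is $e=2(\omega^2+\mu^2+1-2|s|)$. Let $\mathcal O\subset\R^5$ be the open convex set on which the Gram matrix of $w,y,u$ is positive definite.

Let $z=y-u$ or $z=y+u$ according to the class of the row $a$. Put $W=\ip aw$, $Z=\ip az$ and $\chi=\sgn(WZ)$. The two residuals are $Z\pm W$. If the winner moves, then
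\[
\Delta w=-\tfrac12(W-\chi Z)a,\qquad\Delta y=-\tfrac12(Z-\chi W)a .
\]
If the other iterate moves, then $\Delta y=-\frac12\sgn(Z)\bigl||Z|-|W|\bigr|a$ and $\Delta w=\chi\Delta y$. In both cases $\Delta Y$ is homogeneous of degree two in $(W,Z,\ip au)$. Hence, uniformly for bounded $Y$,
\begin{equation}\label{eq:moments}
\E\,\Delta Y=\frac{\Gamma(Y)}{2d},\qquad\E\norm{\Delta Y}^j\le C_jd^{-j}\quad(j\ge1),
\end{equation}
where $\Gamma$ is a Gaussian expectation that does not depend on $d$.

The field $\Gamma$ is a polynomial in $(p,r)$ whose coefficients are smooth on $\mathcal O$. To see this, note that $\ip au$ enters $\Delta Y$ linearly, so in the Gaussian expectation it can be replaced by its conditional mean given $(W,Z)$. What remains are integrals of quadratic forms over fixed sectors of the plane, against a nondegenerate Gaussian density.

Let $\Gamma_0$ be the field for $p=\frac12$ and $r=0$, and let a prime denote the derivative along its flow. Exchanging the iterates shows that $\Gamma$ commutes with the sign change of $(s,t)$. Exchanging the classes shows that $\Gamma_0$ also commutes with the sign change of $(h,s)$, and hence with that of $(h,t)$. So $\{s=t=0\}$ is invariant for $\Gamma$, and $\{h=t=0\}$ is invariant for $\Gamma_0$.

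To compute $\Gamma_0$, fix a class and set
\[
\zeta=\norm z,\quad\tau=\frac\omega\zeta,\quad\varphi=\arcsin\frac{\ip wz}{\omega\zeta},\quad\alpha=\frac2\pi\varphi,\quad\beta=\frac2\pi\cos\varphi .
\]
We use the classical Gaussian identity $d\,\E|WZ|=\omega\zeta(\beta+\alpha\sin\varphi)$ and its gradients in $w$ and $z$. For $r=0$, and conditionally on the class, they give
\begin{equation}\label{eq:drift}
\begin{gathered}
2d\,\E\Delta w=-(1-\beta/\tau)w+\alpha z,\qquad 2d\,\E\Delta y=-(1-\beta\tau)z+\alpha w,\\
2d\,\E\norm{\Delta w}^2=2d\,\E\norm{\Delta y}^2=\tfrac12F,\qquad F=\omega^2+\zeta^2-2\omega\zeta(\beta+\alpha\sin\varphi),\\
2d\,\E\ip{\Delta w}{\Delta y}=\ip wz-\tfrac12(\alpha+\beta\sin\varphi)(\omega^2+\zeta^2).
\end{gathered}
\end{equation}
Averaging over the two classes determines $\Gamma_0$. From now on $F$ denotes the average of its two values, and $\beta_0=2/\pi$.

\begin{lemma}\label{lem:flow}
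Let $\tau_*\in(1/\sqrt3,1)$ solve $3\tau^2=1+2\beta_0\tau$, and let $Y_*=(\frac32\tau_*^2,\frac12,0,0,0)$. The flow of $\Gamma_0$ has the following properties.
\begin{itemize}
\item[\textup{(a)}] On $\mathcal O\cap\{s=t=0\}$, the function $\Psi=4\log F-\log\omega^2-\log(\mu^2-h^2)$ has compact sublevel sets, and $\Psi'<0$ except at $Y_*$. Hence trajectories in this set converge to $Y_*$, uniformly over compact sets of starting points.
\item[\textup{(b)}] The linearization at $Y_*$ has $h'=\lambda_hh$, $s'=\lambda_ss$ and $t'=\lambda_tt$, where $\lambda_s>0$ and $\lambda_h,\lambda_t<0$.
\item[\textup{(c)}] A trajectory starting in $\mathcal O$ with $h=t=0$, $s\ne0$ and
\begin{equation}\label{eq:region}
\mu^2+s^2<\omega^2<\mu^2+1
\end{equation}
stays in $\mathcal O$ and has $e\to0$, uniformly over compact sets of such starting points.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
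(a) Use the coordinates $(\omega^2,\nu,h)$, where $\nu=\mu^2-h^2$. Both classes have $\varphi=0$. With $\zeta_\pm^2=\nu+(h\mp1)^2$,
\[
F=\omega^2+\nu+h^2+1-\beta_0\omega(\zeta_++\zeta_-)\ge(1-\beta_0)(\omega^2+\nu+h^2+1).
\]
So the sublevel sets of $\Psi$ are compact. By \eqref{eq:drift}, for $x\in\{\omega^2,\nu\}$,
\[
x'=-2x\,\partial_xF+\tfrac12F=-\tfrac12xF\,\partial_x\Psi,\qquad h'=-\tfrac12\partial_hF=-\tfrac18F\,\partial_h\Psi .
\]
Thus $\Psi'<0$ away from the critical points of $\Psi$. At a critical point, $\partial_\nu F=F/(4\nu)>0$ and
\[
0=\partial_hF=2h\,\partial_\nu F+\beta_0\omega\,(1/\zeta_+-1/\zeta_-).
\]
Both terms have the sign of $h$, so $h=0$ and $\zeta^2=1+\nu$. The equation $(\omega^2)'=0$ now reads $3\tau^2=1+2\beta_0\tau$, whose only positive root is $\tau_*$. It gives $F=2\zeta^2(1-\tau^2)$ and $\partial_\nu F=1-\beta_0\tau=\frac32(1-\tau^2)$. Then $\nu'=0$ reads $\nu=\zeta^2/3$, so $\nu=\frac12$.

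(b) The sign symmetries force the Jacobian at $Y_*$ to be block diagonal, with blocks for $(\omega^2,\mu^2)$, $h$, $s$ and $t$. We expand \eqref{eq:drift} to first order in each of $h,s,t$, using $\zeta^2=3\mu^2=\frac32$:
\begin{align*}
\lambda_h&=-1+\beta_0\frac{\omega\mu^2}{\zeta^3}=-1+\frac{\beta_0\tau_*}3<0,\\
\lambda_s&=-1+\beta_0\frac{1+\zeta^2}{\omega\zeta}=-1+\frac{5\beta_0}{3\tau_*}>-1+\frac{10}{3\pi}>0,\\
\lambda_t&=-1+\beta_0\frac{\omega^2+\mu^2}{\omega\zeta}=-1+\beta_0\Bigl(\tau_*+\frac1{3\tau_*}\Bigr)<-1+\frac8{3\pi}<0 .
\end{align*}

(c) By symmetry take $s>0$. Both classes have $\zeta^2=1+\mu^2$, and their angles are $\pm\varphi$, where $\sin\varphi=s/(\omega\zeta)$. Let $\alpha,\beta$ refer to the positive angle. Then $\alpha+\beta\le1$, because $\varphi+\cos\varphi$ increases to $\pi/2$. By \eqref{eq:drift},
\begin{gather*}
s'=-(1-\beta/\tau)s+\alpha,\qquad(\mu^2)'=-2(1-\beta\tau)\mu^2+\tfrac12F,\\
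(\omega^2)'=-2(1-\beta/\tau)\omega^2+2\alpha s+\tfrac12F .
\end{gather*}
Put $P=\omega^2-s^2-\mu^2$ and $Q=\zeta^2-\omega^2$, so that $P+Q=1-s^2$. While both are positive we have $s<1$ and $\tau<1$, and therefore
\[
P'=-2(1-\beta/\tau)P+2\beta(1/\tau-\tau)\mu^2\ge-2P,\qquad Q'=-2Q+2(1-\beta\tau-\alpha s)\ge-2Q .
\]
Also $s'\ge-s$ and $(\mu^2)'\ge-2\mu^2$. So none of $P,Q,s,\mu^2$ reaches zero in finite time.

Now let $\Sigma=\omega^2+\zeta^2$ and $v=2s/\Sigma\le\sin\varphi$. The equations above give $\Sigma'=2-\Sigma+2\beta\tau\mu^2$. Since $s/\tau=(1+\mu^2)\sin\varphi$, we find
\[
v'=\frac2\Sigma\Bigl[\alpha+\beta\sin\varphi-v+\beta\mu^2(\sin\varphi-\tau v)\Bigr].
\]
The last term is nonnegative, and $2/\Sigma=v/s\ge v$. Moreover $\alpha+\beta\sin\varphi=A(\sin\varphi)$, where $A(x)=\frac4\pi\int_0^x\sqrt{1-\xi^2}\,d\xi$. This function is increasing and strictly concave, with $A(0)=0$ and $A(1)=1$. Hence
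\[
v'\ge v\,(A(v)-v)>0\qquad\text{for }0<v<1 .
\]
It follows that $\Sigma\le2/v$ stays bounded, so the trajectory remains in $\mathcal O$ for all time. It also follows that $v\to1$, uniformly when $v(0)$ is bounded below. Finally, $e=2\Sigma(1-v)\le4(1-v)/v$.
\end{proof}

A random start has $s$ and $t$ near zero, so the flow leads it to $Y_*$. The next lemma shows that the algorithm does not stay there.

\begin{lemma}\label{lem:escape}
There is a neighborhood $\mathcal V$ of $Y_*$ such that, for small $\gamma$ and large $d$, the process $Y_k$ started anywhere in $\mathcal V$ leaves $\mathcal V$ within $Cd\log d$ steps with probability at least $1-1/d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Whichever iterate moves, $|\Delta s|=\frac12\bigl||Z|-|W|\bigr|\,|\ip au|$. So $d(d+2)\E(\Delta s)^2$ is a Gaussian expectation that is positive and continuous near $Y_*$. By \eqref{eq:moments}, we can fix $\theta\in(0,1]$ such that $\E[(\Delta s)^2-\theta(\Delta t)^2]\ge c/d^2$ near $Y_*$.

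The $(s,t)$ components of $\Gamma$ vanish on $\{s=t=0\}$. They therefore equal $J\,(s,t)^T$ for a matrix $J$ that is as close to $\operatorname{diag}(\lambda_s,\lambda_t)$ as we like, once $\mathcal V$ and $\gamma$ are small. Put $x=s^2-\theta t^2$ and $q=s^2+t^2+1/d$. Since $\lambda_s>0>\lambda_t$ and $|\Delta x|\le C(\sqrt q+\norm{\Delta Y})\norm{\Delta Y}$, on $\mathcal V$ we have
\[
\E\Delta x\ge\frac{cq}d,\qquad\E\bigl[(\Delta x)^2(1+d|\Delta x|)^3\bigr]\le\frac{Cq}{d^2}.
\]

For a constant $L\ge1$, define $\varrho(x)=\sqrt{x^2+L^2/d^2}$ and $\Theta(x)=\varrho(x)-x>0$. Then
\[
\partial_x\Theta=-\Theta/\varrho,\qquad\partial_x^2\Theta=L^2d^{-2}\varrho^{-3}\le2\Theta/\varrho^2 .
\]
Since $\varrho(x)\le(1+d|\xi|)\varrho(x+\xi)$, shifting $x$ by $\xi$ multiplies $\partial_x^2\Theta$ by at most $(1+d|\xi|)^3$. Taylor's theorem and the bounds $L/d\le\varrho\le Lq$ now give
\[
\E\Delta\Theta\le-\frac{\Theta q}{\varrho d}\Bigl(c-\frac C{\varrho d}\Bigr)\le-\frac c{2Ld}\,\Theta
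\]
once $L\ge2C/c$. On $\mathcal V$, the function $\Theta$ is bounded above by a constant and below by a constant times $d^{-2}$. So the probability of staying in $\mathcal V$ for $k$ steps is $O\bigl(d^2(1-c/(2Ld))^k\bigr)$.
\end{proof}

\begin{lemma}\label{lem:local}
There is $\eps_1\in(0,1)$ such that the following holds for small $\gamma$. If $e_0\le\eps_1/2$, then with probability $1-O(1/d)$ we have $e_k\le d\exp(-k/(3d))$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Measure the error $e$ against the labeling nearest to $X_0$, and put $\xi_i=\ip a{x^{(i)}-x_*^{(i)}}$. Consider a row of class $i$. If iterate $i$ wins and there is no swap, then $\Delta e=-\xi_i^2$. In every case the step has length at most $|\xi_i|$, so $\Delta e\le-\xi_i^2+3(\xi_0^2+\xi_1^2)$.

The wrong iterate can win only if $2|\ip au|\le|\xi_0|+|\xi_1|$. The probability $q$ of this event is unchanged when $a$ is replaced by a Gaussian vector, so $q\to0$ as $e\to0$, uniformly in $d$. Since $\E(\xi_0^2+\xi_1^2)^2\le3e^2/d^2$, for small $\eps_1,\gamma$ and $e\le\eps_1$ we get
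\[
\E\Delta e\le-\frac ed\Bigl(\min\{p,1-p\}-3r-3\sqrt{3q}\Bigr)\le-\frac e{3d},\qquad\E(\Delta e)^2\le\frac{Ce^2}{d^2}.
\]

Let $T$ be the first step with $e>\eps_1$. Then $\E\sum_{k<T}e_k\le3d\eps_1$, so the martingale part of $e_{k\wedge T}$ has total variance $O(1/d)$. The drift is nonpositive, so Doob's inequality gives $\mathbb P(T<\infty)=O(1/d)$. Finally, $(1-\frac1{3d})^{-k}e_k\mathbf 1\{k<T\}$ is a nonnegative supermartingale. It ever exceeds $d$ with probability at most $1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We first compare the process with the flow. Fix a compact set $\mathcal K\subset\mathcal O$, a horizon $N=O(d\log d)$, and finitely many functions $\Phi$ that are smooth near $\mathcal K$. Extend them smoothly with compact support. By \eqref{eq:moments}, the variables
\[
\mathbf 1\{Y_i\in\mathcal K\}\Bigl(\Phi(Y_{i+1})-\Phi(Y_i)-\frac1{2d}\nabla\Phi\cdot\Gamma(Y_i)\Bigr)
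\]
have conditional mean and variance $O(d^{-2})$. Fix $\gamma$. By Doob's and Markov's inequalities, the following holds with probability $1-O((\log d)/d)$. Every step from $\mathcal K$ before time $N$ has $\norm{\Delta Y}\le\gamma$, and
\begin{equation}\label{eq:track}
\Bigl|\Phi(Y_k)-\Phi(Y_j)-\frac1{2d}\sum_{i=j}^{k-1}\nabla\Phi\cdot\Gamma(Y_i)\Bigr|\le\gamma
\end{equation}
whenever $j\le k\le N$ and $Y_j,\dots,Y_{k-1}\in\mathcal K$. We work on this event.

Include the five coordinates among the $\Phi$, and note that $\Gamma-\Gamma_0=O(\gamma)$ on $\mathcal K$. Consider a compact family of trajectories of $\Gamma_0$ of a fixed duration $T$, lying in the interior of $\mathcal K$. By Gronwall's inequality, if the process is close to the start of one of them, it follows that trajectory for $\lfloor2dT\rfloor$ steps. The error is at most a constant times the sum of $\gamma$, $1/d$ and the initial distance.

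Next we choose the constants. Let $\psi(Y)=\Psi(\omega^2,\mu^2,0,0,0)-\Psi(Y_*)$, and define
\[
\mathcal B=\{\psi\le c_1,\ h^2+t^2\le c_2^2,\ |s|\le c_2\},\qquad\mathcal E=\mathcal B\cap\{h=t=0,\ |s|=c_2\}.
\]
Choose $c_1$ and then $c_2$ so small that $\mathcal B\subset\mathcal V\cap\mathcal O$ and the following hold on $\mathcal B$.
\begin{itemize}
\item[(i)] The inequalities \eqref{eq:region} hold. This is possible because they hold at $Y_*$.
\item[(ii)] We have $(h^2+t^2)'\le-c(h^2+t^2)$. This follows from Lemma~\ref{lem:flow}(b), because $h'$ and $t'$ vanish on $\{h=t=0\}$.
\item[(iii)] We have $\psi'\le-c$ wherever $\psi\ge c_1/2$. This holds for $h=s=t=0$ by Lemma~\ref{lem:flow}(a), and then for small $c_2$ by continuity.
\end{itemize}
By (i) and Lemma~\ref{lem:flow}(c), there is a time $T_2$ at which every trajectory from $\mathcal E$ has $e\le\eps_1/4$.

The mean of $Y_0$ has $s=t=0$, and it has $\mu^2-h^2\ge\omega^2=2\vartheta^2d/d_*^2$. It thus lies in a sublevel set of $\Psi$ that depends only on $R$. The coordinates of $Y_0$ have variance $O(1/d)$, so $Y_0$ is within $\gamma$ of its mean with probability $1-O(1/d)$. Let $\mathcal K$ be a compact neighborhood of this sublevel set, of $\mathcal B$, and of the trajectories from $\mathcal E$ up to time $T_2$.

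Choose $c_3<c_2/2$ such that, for small $\gamma$ and large $d$, the process has $e\le\eps_1/2$ exactly $\lfloor2dT_2\rfloor$ steps after it is within $3c_3$ of $\mathcal E$. By Lemma~\ref{lem:flow}(a), there is then a time $T_1$ such that, for small $\gamma$ and large $d$, at step $\lfloor2dT_1\rfloor$ the process satisfies
\[
\psi\le c_1/2,\qquad h^2+t^2\le c_3^2,\qquad|s|<c_2 .
\]
Finally, by (ii) and (iii) we can take $\gamma$ so small that on $\mathcal B$,
\[
\nabla\psi\cdot\Gamma\le0\ \text{ if }\psi\ge c_1/2,\qquad\nabla(h^2+t^2)\cdot\Gamma\le0\ \text{ if }h^2+t^2\ge c_3^2 .
\]

By Lemma~\ref{lem:escape}, with probability at least $1-1/d$ the process leaves $\mathcal B$ within a further $Cd\log d$ steps. Apply \eqref{eq:track} to $\psi$ and to $h^2+t^2$, starting from the last step at which each crossed its threshold. For small $\gamma$, this shows that $\psi<c_1$ and $h^2+t^2<4c_3^2$ up to and including the exit. The exit therefore occurs through $|s|>c_2$, at a point within $3c_3$ of $\mathcal E$. After $\lfloor2dT_2\rfloor$ more steps we have $e\le\eps_1/2$.

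All of this takes $O(d\log d)$ steps, and we choose $N$ to cover them. Lemma~\ref{lem:local} and the strong Markov property complete the proof, with the factor $d$ absorbed into the term $Cd\log d$.
\end{proof}

\section{Examples}

We give exact examples that show the limits of the first two theorems. First take $d=n=1$ and the two equations $x=0$ and $x=1$, and start from $(0,R)$ with $R\ge3$. The first iterate stays in $[0,1]$, so every step has length at most one. If $r=0$, the second iterate never moves, so Theorem~\ref{thm:global} needs $r>0$. For any $r$, we have $e_0=(R-1)^2$ and $e_k\ge(R-1-k)^2$ for $k\le R-1$. So the constants in \eqref{eq:main} cannot be independent of $R$.

Next we show that too many swaps destroy the linear rate.

\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
Here $r_*=1/(1+\sqrt\Lambda)$. Choose $\theta\in(0,\pi/4)$ with $\cot^2\theta<\Lambda$ and $r/2\ge1/(1+\cot\theta)$. Let $x_*^{(0)}=(0,0)$ have the rows $(\pm\sin\theta,\cos\theta)$ and $(0,1)$. Let $x_*^{(1)}=(1,1)$ have the rows $(\cos\theta,\pm\sin\theta)$ and $(1,0)$. Each regressor lies on exactly three of the six lines, and any other point lies on at most two. So Assumption~\ref{asm} holds.

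Give each slanted row probability $\pi'$ and each remaining row probability $\pi''$. Then $G_0=\operatorname{diag}(2\pi'\sin^2\theta,\ 2\pi'\cos^2\theta+\pi'')$, and $G_1$ has the same entries in reverse order. Choose $\pi''/\pi'$ so that the ratio of the entries is $\Lambda$.

Let $\eta=0$, $f=x^{(0)}$ and $\tilde f=(1,1)-x^{(1)}$. Suppose these vectors are small and lie in the cones
\[
|f_2|\le f_1\tan\theta,\qquad|\tilde f_1|\le\tilde f_2\tan\theta .
\]
Put $L=f_1+\tilde f_2$, so that $e/2\le L^2\le2e$. A row $a$ of class $0$ is won by iterate $0$, with residual $h=\ip af$. If iterate $0$ moves, then $f$ is projected onto a boundary ray or the axis of its cone. If iterate $1$ moves, then $\tilde f$ gains $|h|a$, which lies in its cone. So both cones are preserved.

For a slanted row, the first move lowers $L$ by $|h|\sin\theta$. The second raises it by $|h|\cos\theta$ and has probability $r/2$. The expected change is nonnegative by the choice of $\theta$. The row $(0,1)$ never lowers $L$, and class $1$ is symmetric.

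Fix $k$, and start in the cones with $e_0>0$ so small that, by \eqref{eq:double}, this description holds for $k$ steps. Then
\[
\E e_k\ge\tfrac12(\E L_k)^2\ge\tfrac12L_0^2\ge\tfrac14e_0 .
\]
For $R=2$, this contradicts \eqref{eq:main} as soon as $C\rho^k<1/4$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that MRK with a small positive swap probability converges linearly in expectation on every solvable finite system, from every start, and is stable under noise. For unique solutions we found an explicit range of swap probabilities, sharp within a factor of two for two classes. For two nearly balanced Gaussian classes we proved convergence from a random start in $O(d\log(d/\eps))$ steps, even without swaps. That result does not cover strongly unequal proportions, three or more classes, or a stored system of only $O(d)$ rows. These cases, and the exact constant in the swap threshold, are left for future work.

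\begin{thebibliography}{99}

\bibitem{SV} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, 2009.

\bibitem{Needell} D. Needell, ``Randomized Kaczmarz solver for noisy linear systems,'' \emph{BIT}, vol.~50, 2010.

\bibitem{GYN} E. George, Y. Yaniv, and D. Needell, ``Multi-randomized Kaczmarz for latent class regression,'' arXiv:2212.03962.

\bibitem{DOB} Z. Du, N. Ozay, and L. Balzano, ``A robust algorithm for online switched system identification,'' arXiv:1805.01111.

\bibitem{BN} H. H. Bauschke and D. Noll, ``On the local convergence of the Douglas--Rachford algorithm,'' \emph{Arch. Math.}, vol.~102, 2014.

\bibitem{DT} M. N. Dao and M. K. Tam, ``Union averaged operators with applications to proximal algorithms for min-convex functions,'' \emph{J. Optim. Theory Appl.}, vol.~181, 2019.

\bibitem{YCS} X. Yi, C. Caramanis, and S. Sanghavi, ``Alternating minimization for mixed linear regression,'' arXiv:1310.3745.

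\bibitem{CQW} Y. Cao, H. Qi, and H. Wang, ``Learning mixtures of linear regressions in polynomial time,'' arXiv:2612.50967.

\bibitem{KQCCD} J. Kwon, W. Qian, C. Caramanis, Y. Chen, and D. Davis, ``Global convergence of EM algorithm for mixtures of two component linear regression,'' arXiv:1810.05752.

\bibitem{LLG} Y. Liu, Z. Liu, and L. Guo, ``Global convergence of online identification for mixed linear regression,'' arXiv:2311.18506.

\bibitem{SJT} Y. Shi, X. Jin, and C.-P. Teo, ``Optimizer as detector: Stochastic gradient descent for latent mixture models,'' arXiv:2609.07003.

\bibitem{TV} Y. S. Tan and R. Vershynin, ``Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval,'' arXiv:1910.12837.

\bibitem{ADW} R. Aharoni, P. Duchet, and B. Wajnryb, ``Successive projections on hyperplanes,'' \emph{J. Math. Anal. Appl.}, vol.~103, 1984.

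\bibitem{Meshulam} R. Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol.~154, 1996.

\bibitem{BGJ} G. Ben Arous, R. Gheissari, and A. Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{TV0} Y. S. Tan and R. Vershynin, ``Phase retrieval via randomized Kaczmarz: Theoretical guarantees,'' arXiv:1706.09993.

\end{thebibliography}

\end{document}
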